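# Storage–Regret Trade-offs for Non-stationary Online Learning by Linear Streaming Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

The streaming wavelet operator of Qian et al. (2024) keeps $\mathcal O(k\log T)$ linear statistics to handle $k$-th order path length over $T$ rounds. We determine how many such statistics are needed by a learner that keeps $r$ real registers, updates them by a data-independent, time-varying linear rule, and predicts with an arbitrary function of their contents. We consider fixed $k$, squared loss, and bounded scalar comparators observed in independent sub-Gaussian noise. If the path length is unknown, $\Theta(\log T/\log\log T)$ registers are necessary and sufficient for minimax regret up to polylogarithmic factors. If it is known, the excess in the regret exponent decays as $\Theta(\rho_k^{-r})$, where $\rho_k\in[2,3)$ solves $\rho^{k+1}=2(1+\rho+\dots+\rho^k)$. In particular, $\mathcal O(\log\log T)$ registers then suffice. For $k=0$ and unit path length, the optimal regret is $\widetilde\Theta(T^{1/(3-2^{1-r})})$. The upper bounds use only exponential moving averages. The lower bounds cover all linear updates, but not data-dependent restarts.

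## 1. Introduction

Methods for non-stationary online learning usually follow the data at many time scales at once. Qian et al. (2024) study the *underlying dynamic regret*, for which the learner receives a noisy observation of the comparator after each round. They replace an ensemble of models by one model and a streaming wavelet operator that stores $\mathcal O(k\log T)$ coefficients per coordinate. They conclude by asking whether a logarithmic overhead is necessary.

We answer this question for learners whose memory consists of linear statistics. The statistics need not be wavelet coefficients, and the prediction may be any function of them. The answer depends on whether the path length is known.

| Path length | Registers for near-minimax regret | Source |
|---|---|---|
| unknown | $\Theta(\log T/\log\log T)$ | Theorem 2 |
| known to be at most $1$ | $\log_{\rho_k}(\log T/\log\log T)+\mathcal O(1)$ | Theorem 1 |

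In this model, the nearly logarithmic storage is therefore the price of adapting to the amount of drift. Adapting to where the drift occurs is exponentially cheaper. For $k=0$ and unit path length, one, two and three registers give optimal regret $T^{1/2}$, $T^{2/5}$ and $T^{4/11}$ up to logarithms, compared with $T^{1/3}$ for unrestricted learners.

The main difficulty is the lower bound for $k\ge1$, where $\rho_1=1+\sqrt3$, $\rho_2\approx2.92$, and $\rho_k\to3$. A Wronskian argument shows that, at most rounds, a streaming state that is informative about one derivative of the comparator must also be informative about the next. Eigenvalue interlacing turns this into a count of registers.

**Related Work.** Baby & Wang (2019; 2020) established the minimax rate for this forecasting problem, using wavelets and restarts. Building on Donoho & Johnstone (1998), they also showed that forecasters with *linear predictions* are suboptimal. That bound does not apply to nonlinear functions of linear statistics.

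For adversarial exp-concave losses and $k=0$, Lu & Hazan (2022) lose a factor $\widetilde{\mathcal O}(T^\epsilon/\epsilon)$ with $\mathcal O(\epsilon^{-1}\log\log T)$ experts whose lifespans grow doubly exponentially. Their impossibility result concerns a particular regret recursion. In our easier stochastic setting, $\lceil1/\epsilon\rceil$ registers give a factor $\widetilde{\mathcal O}(T^\epsilon)$, and our lower bounds are information-theoretic. François et al. (2025) bound the state size of time-invariant linear recurrences for a copying task with linear output.

Our algorithm combines two classical tools: bias reduction by extrapolating across bandwidths (Schucany & Sommers, 1977), and Lepski's selection rule (Lepski et al., 1997). Our contributions are the choice of scales and the proof that no linear streaming operator improves on the resulting trade-offs.

**Organization.** Section 2 defines the model. Section 3 gives the algorithm and the main results. Section 4 presents an application, and Section 5 concludes. The main proofs are in Appendix A.

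## 2. Performance Measure

Fix $k\ge0$ and put $m=k+1$. The comparators $u_1,\dots,u_T\in\mathbb R$ are chosen in advance.

**Assumption 1** (observation model). *After predicting $\theta_t$, the learner observes $y_t=u_t+\xi_t$. The $\xi_t$ are independent and satisfy $\mathbb Ee^{\lambda\xi_t}\le e^{\lambda^2/2}$ for all $\lambda\in\mathbb R$.*

For the losses $f_t(\theta)=(\theta-y_t)^2$, the expected underlying dynamic regret is $\mathbf{Reg}(u)$ below. We also use its clipped version:
$$\mathbf{Reg}(u)=\mathbb E\sum_{t}(\theta_t-u_t)^2,\qquad \overline{\mathbf{Reg}}(u)=\mathbb E\sum_t\min\{1,(\theta_t-u_t)^2\}.$$
They differ by a factor of at most $4$ when $u_t,\theta_t\in[-1,1]$.

**Definition 1** (linear streaming learner). *A learner with $r$ registers keeps $x_t\in\mathbb R^r$ and acts by*
$$x_0=0,\qquad \theta_t=F_t(x_{t-1}),\qquad x_t=A_tx_{t-1}+b_ty_t.$$
*The matrices $A_t$, vectors $b_t$ and measurable maps $F_t$ are arbitrary. They may depend on a random seed, but not on the data.*

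**Remark 1** (scope). Between restarts, the coefficients stored by the operator of Qian et al. (2024) evolve in this way. Their restart rule and running norm feed nonlinear functions of the data back into memory, so their full algorithm lies outside Definition 1. Our lower bounds show that some departure from linear memory is necessary to save more storage.

**Non-stationarity Measure.** Let $D^m$ be the $m$-th difference operator, and let $P_T^k(u)=T^k\|D^mu\|_1$ be the $k$-th order path length. For $1\le P\le T^m$, define
$$\mathcal U(P)=\{u\in[-1,1]^T:P_T^k(u)\le P\},\qquad M=M(P)=T^{\frac1{2k+3}}P^{\frac2{2k+3}},\qquad L=\frac TM.$$
Up to logarithms, $M$ is the minimax regret of unrestricted learners (Baby & Wang, 2020). Put $\nu=P/T^m$. The path constraint is then $\|D^mu\|_1\le\nu T$, and
$$\nu=L^{-m-1/2},\qquad 1\le L\le M^{2m}.\tag{1}$$

We study
$$R_r(P)=\inf\sup_{u\in\mathcal U(P)}\mathbf{Reg}(u),\qquad O_r=\inf\sup_{1\le P\le T^m}\ \sup_{u\in\mathcal U(P)}\frac{\mathbf{Reg}(u)}{M(P)}.$$
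The infima are over learners with $r$ registers, and the suprema also range over the noise. Thus $R_r$ allows knowledge of $P$, while $O_r$ is the overhead without it.

We define $\overline R_r$ and $\overline O_r$ in the same way, using clipped regret and the larger class $\mathcal V(P)$, in which only $u_1,\dots,u_m$ must lie in $[-1,1]$.

Throughout, $1\le r\le\log T$, and $T$ is sufficiently large in terms of $k$. Positive constants $c,C$ depend only on $k$. We write $X\lesssim Y$ for $X\le(\log T)^CY$, and $X\asymp Y$ when both directions hold.

## 3. Moving-average Framework

### 3.1. Streaming Operator

Choose scales $T\ge\ell_1\ge\dots\ge\ell_r\ge\ell_{r+1}=1$, with $r\ge m$. The algorithm first makes $\ell_1,\dots,\ell_r$ distinct by multiplying them by strictly decreasing factors in $(1,2]$. This affects only constants. Each register is an exponential moving average:
$$x_{t,i}=(1-1/\ell_i)\,x_{t-1,i}+y_t/\ell_i.\tag{2}$$
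Any $m$ consecutive registers give a forecast by polynomial extrapolation to scale zero:
$$\theta_t^q=\sum_{i=q-k}^{q}x_{t-1,i}\prod_{\substack{q-k\le j\le q\\ j\ne i}}\frac{\ell_j}{\ell_j-\ell_i},\qquad m\le q\le r.\tag{3}$$
Consecutive forecasts share $k$ registers, so each additional resolution costs only one.

### 3.2. Selection Module

Put $w_q=2^m\sqrt{8\log T/\ell_q}$.

**Algorithm 1.** At each round $t$:

1. Compute the forecasts (3).
2. Let $\hat q$ be the smallest $q\in[m,r]$ such that $|\theta_t^q-\theta_t^j|\le4w_j$ for all $j\in(q,r]$.
3. Predict $\theta_t^{\hat q}$, projected onto $[-1,1]$ if the comparators lie there.
4. Observe $y_t$ and apply (2).

### 3.3. Theoretical Analysis

Both sides of the analysis depend on the products
$$\beta_q=\ell_{q-1}\ell_{q-2}\cdots\ell_{q-m}.$$

**Proposition 1** (Upper Bound). *For every $u\in\mathcal V(P)$ and every integer $q_0\in[m,r+1]$, Algorithm 1 satisfies*
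$$\overline{\mathbf{Reg}}(u)\lesssim\frac T{\ell_{q_0}}+\max_{q_0<q\le r+1}\left(\frac{\nu T\beta_q}{\sqrt{\ell_q}}+\frac{\ell_{q-m}}{\ell_q}\right),$$
*where an empty maximum is zero.*

**Proposition 2** (Lower Bound). *Let $T/C\ge\Lambda\ge\ell_1\ge\dots\ge\ell_{r+1}\ge1$ be arbitrary, and set $\ell_i=\Lambda$ for $i\le0$. For $1\le q\le r+1$, let $\alpha_q=1/(\beta_q\sqrt{\ell_q})$ and choose $n_q\in[\Lambda,T]$. For every learner with $r$ registers, there are an index $q$ and a sequence $u$ with $u_1=\dots=u_m=0$ such that, under standard Gaussian noise,*
$$\|u\|_\infty\le\alpha_q\Lambda^m,\qquad \|D^mu\|_1\le\alpha_qn_q,\qquad \overline{\mathbf{Reg}}(u)\gtrsim n_q/\ell_q.$$

Balancing these bounds leads to the recurrence
$$a_1=\dots=a_m=1,\qquad a_q=2+2(a_{q-1}+\dots+a_{q-m}).\tag{4}$$
Let $\rho_k$ be the positive root of $\rho^{m}=2(1+\rho+\dots+\rho^k)$. The positive sequence $a_q+2/(2m-1)$ satisfies the homogeneous recurrence. Induction therefore gives $c\rho_k^q\le a_q\le C\rho_k^q$.

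**Theorem 1** (Known Path Length). *Under Assumption 1, for every $1\le P\le T^m$,*
$$M\,L^{c\rho_k^{-r}}\lesssim R_r(P)\lesssim M\,L^{C\rho_k^{-r}}.$$
*For $k=0$, we have $R_r(P)\asymp M\,L^{1/(3\cdot2^r-2)}$. In particular, $R_r(1)\asymp T^{1/(3-2^{1-r})}$.*

**Theorem 2** (Unknown Path Length). *Under Assumption 1,*
$$T^{\frac1{7m(r+1)}}\lesssim O_r\lesssim T^{\frac mr}.$$

The table in Section 1 follows by asking for regret at most $M(\log T)^A$, for any sufficiently large fixed $A$. Its constants depend on $k$ and $A$.

Removing the range constraint gives sharper statements for every order.

**Theorem 3** (Unrestricted Range, Clipped Regret). *Under Assumption 1, let $r\ge m$.*

*(i) If $L\le T^{1/3}$, then $\overline R_r(P)\asymp M\,L^{1/a_{r+1}}$.*

*(ii) We have $T^{m/(6r)}\lesssim\overline O_r\lesssim T^{m/r}$.*

**Remark 2** (dependence on the order). In the setting of Theorem 3, overhead $T^\epsilon$ takes $\Theta((k+1)/\epsilon)$ registers for fixed $\epsilon<1/6$, with absolute constants. Storage that grows linearly in $k$, as it does for wavelets, is thus unavoidable in this sense.

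## 4. Application: Lipschitz Losses and Online Label Shift

**Corollary 1.** *Let the comparators lie in a closed convex set $\Theta\subseteq[-1,1]^n$, with each coordinate satisfying Assumption 1. Suppose their coordinatewise path lengths sum to at most $P$, where $P\ge1$ is unknown. With $\lceil\log T/\log\log T\rceil$ registers per coordinate, the expected underlying dynamic regret for $G$-Lipschitz losses is*
$$\lesssim G\sqrt n\,T^{\frac{k+2}{2k+3}}P^{\frac1{2k+3}}.$$

*Proof.* The bound is trivial for $P>T^m$. Otherwise, run the learner of Theorem 2 in each coordinate and project onto $\Theta$. Since $T^{m/r}\le(\log T)^m$, we get $\mathbb E\sum_t\|\theta_t-u_t\|_2^2\lesssim nM$. Apply Cauchy–Schwarz. ∎

For $P\ge1$, this is the rate in Theorems 2 and 4 of Qian et al. (2024), in expectation and with possibly larger logarithmic factors. It uses $o(\log T)$ registers per coordinate and no restarts.

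In their label shift setting, the estimated class priors are independent, unbiased and bounded, so they satisfy Assumption 1 after rescaling. Under their positivity assumptions, their Eq. (18) bounds the regret of the reweighted classifier by a constant times the cumulative Euclidean error in the prior. Corollary 1 controls this error.

## 5. Conclusion

For learners with linear memory, we determined the number of registers needed for near-minimax regret. The count is tight up to a constant factor for unknown path length, and up to an additive constant for a known unit path length. The exact exponent for bounded comparators with $k\ge1$ remains open. So does the corresponding trade-off when data-dependent restarts are allowed.

## A. Proofs

### A.1. Proof of Proposition 1

**Step 1. Bound the noise and bias.** Extend all sequences by zero to $t\le0$. Let $S$ be the backward shift, and put $\lambda_i=1-1/\ell_i$. Then $x_{t-1,i}=(H_iy)_t$, where $H_i=\ell_i^{-1}S/(1-\lambda_iS)$. Define
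$$E_q=\prod_{i=q-k}^q(1-H_i)=\frac{(1-S)^m}{\prod_{i=q-k}^q(1-\lambda_iS)}.$$
Partial fractions express $1-E_q$ as a linear combination of the $H_i$. Comparing residues at $S=1/\lambda_i$ gives the coefficients in (3). Hence
$$\theta^q-u=(1-E_q)\xi-E_qu.$$

The kernel of $H_i$ has $1$-norm $1$ and $2$-norm at most $\ell_i^{-1/2}$. Expanding the product shows that the kernel of $1-E_q$ has $2$-norm at most $2^m/\sqrt{\ell_q}$. With probability at least $1-2rT^{-3}$, all noise terms therefore satisfy $|((1-E_q)\xi)_t|\le w_q$. The complementary event contributes at most $1$ to the clipped regret.

The kernel of $\prod_{i=q-k}^q(1-\lambda_iS)^{-1}$ has $1$-norm $\beta_{q+1}$. Its entry at lag $j<T$ is at most $T^ke^{-j/\ell_{q-k}}$. The first $m$ entries of $(1-S)^mu$ are at most $2^m$ in absolute value, and the others have total absolute value at most $\nu T$. Thus
$$\sum_{t\ge C\ell_{q-k}\log T}|(E_qu)_t|\le\nu T\beta_{q+1}+1.\tag{5}$$

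**Step 2. Analyze the selection rule.** Put $B_q(t)=\max_{q\le j\le r}|(E_ju)_t|$ and $B_{r+1}(t)=0$. The clipped error $e_t=\min\{1,|\theta_t-u_t|\}$ satisfies
$$e_t\le5w_q+2B_q(t)\qquad(m\le q\le r+1).\tag{6}$$
This is trivial for $q=r+1$, and follows from the triangle inequality for $\hat q\le q\le r$. If $\hat q>q$, the index $\hat q-1$ fails its test against some $j\ge\hat q$. Then $4w_j<2w_j+2B_q(t)$, so $e_t\le w_{\hat q}+B_q(t)\le2B_q(t)$.

**Step 3. Sum over rounds.** Let $q_t$ be the smallest $q\in[q_0,r]$ with $t\ge C\ell_{q-k}\log T$, or $r+1$ if there is none. Take the smallest $q\ge q_t$ with $B_q(t)\le w_q$. By (6), $e_t\le7w_q$. If $q>q_t$, then also $e_t\le7B_{q-1}(t)$. Consequently,
$$e_t^2\le49\Big(w_{q_t}^2+\sum_{q>q_t}w_qB_{q-1}(t)\Big).$$
For $q>q_0$, at most $C\ell_{q-m}\log T$ rounds have $q_t=q$. Sum over $t$, use (5), and note that $\beta_q$ is nonincreasing. ∎

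### A.2. Proof of Proposition 2

**Step 1. Construct a multiscale prior.** Let $N$ be the power of two in $[\Lambda,2\Lambda)$. For each $\ell\in\{1,2,4,\dots,N\}$ and each multiple $\tau$ of $\ell$ in $[0,(m+1)N)$, draw an independent standard Gaussian $\zeta_{\ell,\tau}$. For $1\le t\le(m+1)N$, define
$$p_t(s)=\sum_\ell\sum_{\tau<t}\ell\,\zeta_{\ell,\tau}(s-\tau)^k,\qquad g_t=p_t(t).$$
Fix a deterministic learner and feed it $y_t=z^{-1/2}g_t+\xi_t$, where $z>0$ and the noise is standard Gaussian. We examine rounds in $I=(mN,(m+1)N]$. For these rounds, $p_t$ is a nondegenerate Gaussian polynomial of degree at most $k$.

The state $x_{t-1}$ consists of at most $r$ linearly independent statistics of the past. Orthonormalize them, and pad with independent noise if necessary. The state is then equivalent to $z^{-1/2}\Phi\zeta+\varepsilon$, where $\varepsilon\sim\mathcal N(0,I_r)$ is independent of $\zeta$. The matrix $\Phi$ depends on $t$ but not on $z$, and $\|\Phi\zeta\|^2\le\sum_{s<t}g_s^2$.

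The posterior precision of $z^{-1/2}p_t$ given $x_{t-1}$ is the quadratic form
$$Q_t(p)=\min\{z\|\zeta\|^2+\|\Phi\zeta\|^2:\zeta\text{ produces }p_t=p\}.\tag{7}$$
Observing $y_t$ adds $p(t)^2$ to this form. Passing from $(x_{t-1},y_t)$ to $x_t$ can only decrease precision. So can adding the independent increment $p_{t+1}-p_t$. Hence
$$Q_{t+1}(p)\le Q_t(p)+p(t)^2.\tag{8}$$

For $0\le d\le k$, suppressing $t$ in the notation, set
$$\pi_d(z)=\min\{Q_t(p):p^{(j)}(t)=0\text{ for }j<d,\ p^{(d)}(t)=1\}.$$
This is the inverse variance of $z^{-1/2}p_t^{(d)}(t)$, conditional on the state and the lower derivatives. In particular, $1/\pi_0$ is the posterior variance of the comparator. Also put $\pi_m(z)=z$. By (7), each $\pi_d(z)$ is nondecreasing and each $\pi_d(z)/z$ is nonincreasing.

**Lemma 1.** *For $t\in I$, $0\le d\le k$, $z>0$ and $H\in[1,N]$,*
$$\pi_d(z)\le C_1\big(zH^{-2(m-d)}+H^{2d+1}\big),$$
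*where $C_1$ depends only on $k$.*

*Proof.* Round $H$ down to a power of two $\ell$. Let $\tau_1,\dots,\tau_m$ be the last $m$ multiples of $\ell$ before $t$. The polynomials $(s-\tau_i)^k$ form a basis. By rescaling,
$$(s-t)^d/d!=\sum_i\ell\,\zeta_{\ell,\tau_i}(s-\tau_i)^k\quad\text{with}\quad|\zeta_{\ell,\tau_i}|\le C\ell^{d-m}.$$
Set all other coefficients to zero. Before round $t$, the resulting signal is supported on at most $m\ell$ rounds and is bounded by $C\ell^d$. Substitute in (7). ∎

**Step 2. Relate consecutive derivatives.** This is where the streaming constraint (8) is used. Let $Z=T^{2m+3}$.

**Lemma 2.** *Suppose $N\ge\log^4T$. There is $K_1\in[C_1,(\log T)^C]$ such that at least half the rounds in $I$ satisfy*
$$\pi_{d-1}(z)\le K_1\big(H^{-2}\pi_d(z)+H^{2d-1}\big)\tag{9}$$
*simultaneously for all $1\le d\le m$, $z\in[1,Z]$ and $H\in[1,N]$.*

*Proof.* The case $d=m$ is Lemma 1. Fix $1\le d\le k$, a value of $z$, a window of $H$ consecutive rounds in $I$, a number $W\ge H$, and $\eta\in(0,1)$ with $\eta H\ge C$. We claim that fewer than $\eta H$ rounds in the window satisfy both
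$$\pi_d\le WH^{2d}\qquad\text{and}\qquad\pi_{d-1}>(C/\eta)^CWH^{2d-2}.\tag{10}$$

Rescale the window to lie in $[0,1]$ with grid spacing $1/H$. Let $\|p\|$ be the Euclidean norm of the coefficients of the rescaled polynomial, and write $J_t^np=(H^jp^{(j)}(t))_{j<n}$. We need the following fact, with $\epsilon=c\eta^{m^2}$.

> For every $n$-dimensional space $\mathcal S$ of polynomials of degree at most $k$, every set of at least $\eta H/3$ rounds in the window contains a round $t$ such that $\|J_t^np\|\ge\epsilon\|p\|$ for all $p\in\mathcal S$.

To prove it, take an orthonormal basis of $\mathcal S$. Its Wronskian is a nonzero polynomial of degree at most $m^2$. By compactness of the set of orthonormal frames, its maximum absolute value on $[0,1]$ is at least $c$. The given set contains $m^2+1$ points separated by $c\eta$ after rescaling. By Lagrange interpolation, the Wronskian has absolute value at least $c\eta^{m^2}$ at one of them. The Wronskian matrix has bounded entries, so its least singular value there is at least $\epsilon$.

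Suppose now that at least $\eta H$ rounds satisfy (10). Split them into an earlier half and a later half. At a round $t$ in the earlier half, the minimizer defining $\pi_d$ has norm at least $cH^d$. Normalizing it gives a polynomial $\phi_t$ with
$$\|\phi_t\|=1,\qquad J_t^d\phi_t=0,\qquad Q_t(\phi_t)\le CW.$$
By (8) and $H\le W$, we have $Q_{t'}(\phi_t)\le CW$ at every later round $t'$ of the window.

We select $d$ of these polynomials, starting with any one. Suppose $n<d$ have been selected, with span $\mathcal S$. Use the fact to choose $t$ in the earlier half. For all $p\in\mathcal S$,
$$\epsilon\|p\|\le\|J_t^np\|=\|J_t^n(p-\phi_t)\|\le C\|p-\phi_t\|.$$
Since $1\le\|p\|+\|p-\phi_t\|$, the distance from $\phi_t$ to $\mathcal S$ is at least $c\epsilon$. Select $\phi_t$ next.

The $d$ selected unit vectors span a volume of at least $(c\epsilon)^d$. Every $p$ in their span thus has coefficients at most $C\epsilon^{-d}\|p\|$. Hence $Q_{t'}(p)\le C\epsilon^{-2d}W\|p\|^2$ throughout the later half.

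Apply the fact to this span and the later half. We obtain $t'$ and $p$ with $J_{t'}^dp=(0,\dots,0,H^{d-1})$ and $\|p\|\le H^{d-1}/\epsilon$. At $t'$, therefore,
$$\pi_{d-1}\le C\epsilon^{-2d-2}WH^{2d-2}.$$
This contradicts (10) and proves the claim.

Now apply the claim to all $d$ and all powers of two $z\in[1,Z]$, $H\in[\log^4T,N]$ and $W\in[H,CZ]$, partitioning $I$ into windows of length $H$. There are at most $C\log^3T$ such choices. With $\eta=c/\log^3T$, at least half the rounds avoid (10) for every choice.

At such a round, let $W$ be the least power of two that is at least $\max\{H,\pi_dH^{-2d}\}$. Lemma 1 ensures $W\le CZ$. This gives (9) on the grid. Rounding $z$ and $H$ costs constant factors. Values of $H$ below the smallest grid value cost a further polylogarithmic factor. ∎

**Step 3. Count the registers.** Fix $t\in I$. For $0\le d\le m$, let $\Sigma_d$ be the covariance of $\Phi\zeta$ conditional on $(p_t^{(j)}(t))_{j<d}$. Write its eigenvalues as $s_{1,d}\ge\dots\ge s_{r,d}$, and put $s_{r+1,d}=0$. All are at most $\mathbb E\sum_{s<t}g_s^2\le Z$.

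Conditioning on one more variable subtracts a positive semidefinite matrix of rank at most one. Thus
$$s_{i,d}\ge s_{i,d+1}\ge s_{i+1,d}.\tag{11}$$

**Lemma 3.** *For $0\le d\le k$, the following hold whenever the arguments of $\pi_d$ are positive.*

*(a) If $z\ge s_{i,d+1}$, then $\pi_d(z)\ge\pi_d(s_{i,d})/4$.*

*(b) If $z\ge s_{i,d}$ and $z'\le s_{i-1,d+1}$, then $\pi_d(z')/z'\ge\pi_d(z)/(4z)$. Here $s_{0,d+1}=\infty$.*

*Proof.* Let $\kappa_d>0$ be the prior variance of $p_t^{(d)}(t)$ given the lower derivatives. Consider the joint covariance of this derivative and $\Phi\zeta+\sqrt z\,\varepsilon$, again given the lower derivatives. Computing its determinant by the two Schur complements gives
$$\pi_d(z)=\frac z{\kappa_d}\prod_{i=1}^r\frac{z+s_{i,d}}{z+s_{i,d+1}}.$$

Replace each $z+s$ by $\max\{z,s\}$. The function $s\mapsto\log((z+s)/\max\{z,s\})$ first rises by $\log2$ and then falls by $\log2$. By (11), the intervals $[s_{i,d+1},s_{i,d}]$ have disjoint interiors. The replacement therefore changes the entire product by a factor between $1/2$ and $2$.

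The modified function is constant on each of these intervals and proportional to $z$ on each complementary interval. Both claims follow from this and the monotonicity of $\pi_d(z)$ and $\pi_d(z)/z$. ∎

Put $z_q=\alpha_q^{-2}=\ell_q\beta_q^2\in[1,Z]$.

**Lemma 4.** *There is $K\le(\log T)^C$ such that, for at least half the rounds in $I$, some $q\in[1,r+1]$ satisfies $\pi_0(z_q)\le K\ell_q$.*

*Proof.* If $N<\log^4T$, take $q=1$ and apply Lemma 1 with $H=\Lambda$. Otherwise, fix a round satisfying (9). Put $K_2=8K_1$ and $K=K_2^{m+1}$. Suppose that $\pi_0(z_i)>K\ell_i$ for every $i\in[1,r+1]$.

Let $q$ be the smallest index with $s_{q,0}\le z_q$. It exists because $s_{r+1,0}=0$.

For each $1\le i<q$, we prove by induction on $d=0,\dots,m$ that
$$s_{i,d}\ge1,\qquad\pi_d(s_{i,d})\ge KK_2^{-d}\ell_i^{2d+1}.\tag{12}$$
The case $d=0$ follows from $s_{i,0}>z_i$. Given (12) for some $d\le k$, put $z=\max\{1,s_{i,d+1}\}$. Lemma 3(a) yields
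$$\pi_d(z)\ge\tfrac14KK_2^{-d}\ell_i^{2d+1}>2K_1\ell_i^{2d+1}.$$
Lemma 1 gives $\pi_d(1)\le2K_1$, so $z=s_{i,d+1}>1$. Now (9) with $H=\ell_i$ implies
$$\pi_{d+1}(s_{i,d+1})\ge\frac{\ell_i^2}{2K_1}\,\pi_d(s_{i,d+1}).\tag{13}$$
This completes the induction. It also establishes (13) for all $1\le i<q$ and $0\le d\le k$.

Let $d_*=\min\{m,q-1\}$. Set $v_0=z_q$ and $v_d=s_{q-d,d}$ for $1\le d\le d_*$, and write $\gamma_d=\pi_d(v_d)/v_d$. For $d<d_*$, apply Lemma 3(b) with $i=q-d$, followed by (13) with $i=q-d-1$. This gives
$$\gamma_{d+1}\ge\ell_{q-d-1}^2\,\gamma_d/K_2.$$
Since $\gamma_0>K/\beta_q^2$ and $\ell_i=\Lambda$ for $i\le0$, we obtain
$$\gamma_{d_*}>K_2\Lambda^{-2(m-d_*)}.$$

If $d_*=m$, this contradicts $\gamma_m=1$. If $d_*<m$, then $v_{d_*}\ge s_{1,d_*}$. Letting $z'\to\infty$ in Lemma 3(b), and using Lemma 1 with $H=\Lambda$, gives $\gamma_{d_*}\le4C_1\Lambda^{-2(m-d_*)}$. This is again a contradiction. ∎

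**Step 4. Assemble the comparator.** The sequence $g$ is a linear combination of truncated powers $(t-\tau)^k\mathbf 1\{t>\tau\}$. Add $m$ more, with knots $(m+1)N,\dots,2mN$, whose coefficients cancel the final polynomial. This leaves the earlier values unchanged and makes $g$ vanish outside $(0,2mN]$. By Lagrange interpolation in $\tau$, it increases the sum of absolute coefficients by at most a factor $C$.

After round $m$, divide the horizon into blocks of length $(2m+1)N$, discarding any remainder. There are at least $cT/\Lambda$ blocks. Conditional on the seed and all observations before a block, the learner's state is a known vector plus an $r$-register state of that block's observations. Lemma 4 therefore applies to every block and seed. Call a round *$q$-hard* if $\pi_0(z_q)\le K\ell_q$.

For some $q$, the number of $q$-hard rounds per block, averaged over blocks and seeds, is at least $N/(2r+2)$. Select the $\lceil n_q/\Lambda\rceil$ blocks with the largest expected counts, or all blocks if there are fewer. Put independent copies of $\alpha_qg/\log^2T$ on these blocks, and zero elsewhere.

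At a $q$-hard round in a selected block, the posterior is Gaussian. Since $\pi_0(z)/z$ is nonincreasing, its variance is at least $1/(K\ell_q\log^4T)$. Any prediction of a Gaussian with variance $v$ has expected clipped loss at least $c\min\{1,v\}$. The average clipped regret is thus $\gtrsim n_q/\ell_q$.

With probability at least $1-T^{-2}$, all the $\zeta$'s are at most $3\sqrt{\log T}$ in absolute value. The absolute coefficients of each copy of $g$ then sum to at most $C\Lambda\log^{3/2}T$. The $m$-th difference of a truncated power has $1$-norm at most $C$. Hence
$$\|g\|_\infty\le C\Lambda^m\log^{3/2}T,\qquad\|D^mg\|_1\le C\Lambda\log^{3/2}T,$$
and $u$ satisfies both required constraints. The complementary event contributes at most $1/T$ to the clipped regret. This is negligible because $n_q/\ell_q\ge1$. Some admissible realization therefore has the claimed regret. ∎

### A.3. Proof of Theorem 1

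**Step 1. Balance the scales.** For $\Gamma\ge1$ with $\Gamma^{a_{r+1}}\le L$, set
$$\ell_q=L\Gamma^{-a_q},\qquad\Lambda=L\Gamma^m,\qquad n_q=T\Gamma^{1-a_q}.\tag{14}$$
For $q>m$, (1) and (4) give $\alpha_q=\nu\Gamma^{a_q-1}$. For $q\le m$, we have $\beta_q\ge L^m\Gamma$, and so $\alpha_q\le\nu$. In both cases,
$$\alpha_qn_q\le\nu T,\qquad n_q/\ell_q=M\Gamma.\tag{15}$$

For the upper bounds, suppose $\ell_q=L\Gamma^{-e_q}$, where $e_m=1$ and $e_q\le2+2\sum_{j=1}^me_{q-j}$ for $q>m$. Proposition 1 with $q_0=m$ then gives
$$\overline{\mathbf{Reg}}\lesssim M\Gamma+\max_{q>m}\ell_{q-m}/\ell_q.\tag{16}$$

**Step 2. Prove the lower bound.** Take $\Gamma=L^{1/(4m^2a_{r+1})}$ in (14). By (1),
$$\Gamma^{a_q-1+m}\le L^{1/(4m)}\le\sqrt M.$$
Hence $n_q\ge\Lambda$ and $T/\Lambda\ge\sqrt M\ge C$. Also,
$$\alpha_q\Lambda^m\le L^{-1/2}\Gamma^{a_q-1+m^2}\le1.$$
Proposition 2 and (15) yield $R_r(P)\gtrsim M\Gamma$.

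**Step 3. Prove the upper bound.** Put $r'=r+2-2m^2$. If $r'<m$, then $r$ is bounded in terms of $k$, and the trivial bound $T=ML$ suffices. Otherwise let $b=L^{1/(2m^2)}$ and $\Gamma=b^{1/a_{r'}}$, and use
$$\ell_q=L\Gamma^{-a_q}\quad(q\le r'),\qquad\ell_{r'+j}=L/b^{j+1}\quad(1\le j<2m^2).$$
Then $\ell_{r+1}=1$, and $e_q\le2e_{q-1}$ for $q>r'$. Consecutive scales have ratio at most $b$, so $\ell_{q-m}/\ell_q\le b^m\le M$. By (16), $R_r(P)\lesssim M\Gamma$. Since $a_q=\Theta(\rho_k^q)$, the general statement follows.

**Step 4. Find the exact exponent for $k=0$.** Here $a_{r+1}=3\cdot2^r-2$. Use (14) with $\Gamma=L^{1/a_{r+1}}$ and $\ell_0=\Lambda$. By (1), $\Lambda\le T$. For $q\ge2$,
$$\ell_{q-1}/\ell_q=\Gamma^{1+a_q/2}\le\Gamma\sqrt L\le\Gamma M.$$
Thus (16) gives the upper bound $M\Gamma$. We also have $n_q\ge\ell_{q-1}$ for every $q\ge1$.

For the lower bound, round the scales down to powers of two. This changes only constants. Partition the first $\ell_0\lfloor T/\ell_0\rfloor$ rounds into nested intervals of lengths $\ell_0,\dots,\ell_r$.

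Fix the seed and a round $t$. Let $\chi_i$ be the indicator of the level-$i$ interval containing $t$. Let $V$ be the row space of the map $y\mapsto x_{t-1}$, so that $\dim V\le r$. With $\epsilon=1/(2r+2)$, call $t$ *$q$-hard* if
$$\min_{f\in V}\Big[\ell_q\|f\|_2^2+\sum_{i=0}^{q-1}(\langle f,\chi_i\rangle-1)^2\Big]\ge\epsilon^2.$$

Every round is $q$-hard for some $q\in[1,r+1]$. Otherwise there are $f_1,\dots,f_{r+1}\in V$ with
$$|\langle f_q,\chi_i\rangle-\mathbf 1\{i<q\}|<\epsilon\qquad(0\le i\le r),$$
where the case $i\ge q$ uses Cauchy–Schwarz. The matrix $(\langle f_q,\chi_i\rangle)$ is then at operator distance less than $1/2$ from the triangular all-ones matrix, whose inverse has norm at most $2$. It therefore has rank $r+1$, a contradiction.

Choose $q$ for which at least a fraction $1/(r+1)$ of the rounds are $q$-hard, on average over the seed. Select the $\lceil n_q/\ell_{q-1}\rceil$ intervals of level $q-1$ with the largest expected counts, or all of them if there are fewer. Assign independent $\mathcal N(0,v)$ heights, with $v=1/(\ell_q\log^4T)$, to these intervals and their ancestors. Let $u$ be the sum of their indicators weighted by these heights.

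Consider a $q$-hard round in a selected interval. Reveal all heights except those of $\chi_0,\dots,\chi_{q-1}$. The posterior variance is still
$$\min_{f\in V}\Big[\|f\|_2^2+v\sum_{i<q}(\langle f,\chi_i\rangle-1)^2\Big]\ge v\epsilon^2.$$
So the average clipped regret is $\gtrsim n_q/\ell_q\ge M\Gamma$.

With probability at least $1-T^{-2}$, all heights are at most $3\sqrt{v\log T}$ in absolute value. Then $\|u\|_\infty\le1$, and by (15),
$$\|Du\|_1\le C(r+1)\,\alpha_qn_q/\log^{3/2}T\le P.$$
Discarding the exceptional event as in Appendix A.2 completes the proof. ∎

### A.4. Proof of Theorem 2

**Upper bound.** The case $r<m$ is trivial. Otherwise take $b=T^{1/r}$ and $\ell_q=b^{r+1-q}$. These scales do not depend on $P$.

Given $P$, let $q_0$ be the smallest index in $[m,r]$ with $\ell_{q_0-k}\le L$, or $r+1$ if there is none. Since $\ell_1=T>L$, we have $\ell_{q_0-m}>L$. Hence $T/\ell_{q_0}\le Mb^m$.

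For $q>q_0$, every factor of $\beta_q$ is at most $L$. Therefore
$$\nu T\beta_q/\sqrt{\ell_q}\le M\sqrt b,\qquad\ell_{q-m}/\ell_q=b^m.$$
Proposition 1 gives $\overline O_r\lesssim T^{m/r}$ and $O_r\lesssim T^{m/r}$.

**Lower bound.** Apply Proposition 2 with $\Lambda=T^{2m/(2m+1)}$ and $n_q=T$. The resulting comparator has path length at most $P_q=\alpha_qT^m\in[1,T^m]$, and
$$\frac{\overline{\mathbf{Reg}}(u)}{M(P_q)}\gtrsim\frac{(\ell_q\beta_q^2)^{1/(2m+1)}}{\ell_q}=\Big(\frac{\beta_q}{\ell_q^m}\Big)^{\frac2{2m+1}}.\tag{17}$$

Choose $\ell_q=\Lambda b^{-q}$, where $b^{r+1}=\Lambda^{1/(2m+1)}$. Then $\alpha_q\le\ell_{r+1}^{-m-1/2}=\Lambda^{-m}$, so $u\in\mathcal U(P_q)$. Since $\beta_q\ge(b\ell_q)^m$, the right side of (17) is at least
$$T^{\frac{4m^2}{(2m+1)^3(r+1)}}\ge T^{\frac1{7m(r+1)}}.\qquad∎$$

### A.5. Proof of Theorem 3

For (i), use (14) with $\Gamma=L^{1/a_{r+1}}$. Since $\ell_{q-m}/\ell_q\le L\le M$ for $q>m$, (16) gives the upper bound. Since $a_{r+1}\ge2m+2$, we have
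$$\Lambda\le L^{3/2}\le\sqrt T,\qquad n_q\ge T/L\ge\Lambda.$$
Proposition 2 and (15) give the matching lower bound on $\mathcal V(P)$.

For (ii), the upper bound was proved in Appendix A.4. For the lower bound, keep $\Lambda=T^{2m/(2m+1)}$ and $n_q=T$, but take $\ell_q=\Lambda b^{-(q+k)}$ with $b^{r+m}=\Lambda$. Then $\ell_{q-j}\ge b^j\ell_q$ for $1\le j\le m$. By (17) and $r\ge m$,
$$\overline O_r\gtrsim b^{\frac{m(m+1)}{2m+1}}\ge T^{\frac m{3(r+m)}}\ge T^{\frac m{6r}}.\qquad∎$$
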